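# Exponentially many groupings of nearly orthogonal variables through Smoothed Ordered Weighted ℓ₁-norms

Claude

*Autonomous unpublished manuscript*

## Abstract

For an orthogonal design, the groups that the smoothed OWL norm (SOWL) forms among the selected variables do not depend on the regularization parameter. We show that this property fails for every other full-rank design with $d\ge3$ unit-norm columns, and that it can fail exponentially. For any strictly decreasing positive weights, there are designs arbitrarily close to orthogonal, and responses, for which one SOWL path visits $2^{\lfloor (d-1)/2\rfloor}$ different groupings.

We explain this by a coherence threshold for the norms $\Omega_q$, $1\le q\le2$, which join OWL ($q=1$) to SOWL ($q=2$). The threshold is proportional to $2-q$. For $q<2$ and $d\to\infty$, we find its exact constant for two standard families of weights. Just below it, every path has at most $d+1$ groupings. Just above it, the worst case is exponential for OSCAR weights of fixed ratio, and superpolynomial for Benjamini–Hochberg weights.

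## 1 Introduction

Sankaran, Bach and Bhattacharyya [1] introduced SOWL to group variables without forcing their coefficients to be equal. The groups are read from the ties of an auxiliary vector $\eta$. For the proximal problem, or equivalently for an orthogonal design, [1, Theorem 4.5] shows that the order and the ties among the positive entries of $\eta$ do not depend on the regularization parameter $\lambda$. The groups can then be reported without tuning.

Since SOWL is meant for correlated variables, one would like to extend this theorem at least to weak correlations. A modest hope is that the groups stay nested along the path, or that only polynomially many groupings occur. We show that both hopes are false.

The cause is the invariance itself. Take the norm $\Omega_q$ with weights $a_1>\dots>a_d>0$ and an orthogonal design. If a selected variable of rank $k$ forms a group on its own, its entry of $\eta$ falls at speed $a_k^{2-q}$ as $\lambda$ grows. For $q<2$, larger entries fall faster, so neighbours are pushed together. For SOWL all speeds are equal, and arbitrarily weak correlations can decide whether neighbours merge or separate.

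**Contributions.** Let $\mu(X)$ be the cumulative coherence of a full-rank design with unit-norm columns. Let $\delta$ be the smallest gap between the weights, and put
$$\mu_q=\frac{(2-q)\,\delta}{2a_1}.$$

1. If $\mu(X)\le\mu_q/(1+3\delta/a_d)$, then for every response the groups only merge or vanish as $\lambda$ grows (Theorem 4.3). For SOWL, this property holds only for orthogonal designs (Theorem 4.4).
2. Arbitrarily close to orthogonality, a SOWL path can visit $2^{\lfloor(d-1)/2\rfloor}$ groupings (Theorem 5.1). No path in this regime visits more than $2^d$ (Proposition 4.5).
3. For $1<q\le 2$, $d\ge6$ and any coherence bound above $(a_1/a_4)\mu_q$, a path can alternate $2^{\lfloor d/2\rfloor-3}$ times between the same two groupings (Theorem 5.2).
4. For $q<2$, the threshold $\mu_q$ is asymptotically exact for OSCAR weights of fixed ratio and for Benjamini–Hochberg weights of fixed level (Corollary 5.3). This covers OSCAR and SLOPE themselves.

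## 2 Problem Setting

Throughout, $d\ge3$, $q\in[1,2]$ and $a_1>\dots>a_d>0$. We write
$$\delta=\min_{k<d}(a_k-a_{k+1}),\qquad \nu=\delta/a_d,\qquad \kappa=a_1/a_d .$$
Let $\eta_{(1)}\ge\dots\ge\eta_{(d)}$ be the sorted entries of $\eta$, and let $\Gamma(\eta)=\sum_i a_i^q\eta_{(i)}$. For $q>1$ and $1/p+1/q=1$, define
$$\Omega_q(w)=\min_{\eta\ge0}\ \sum_{i=1}^d\frac{|w_i|^p}{p\,\eta_i^{p-1}}+\frac1q\Gamma(\eta),\tag{1}$$
with $0/0=0$. The minimizer is denoted $\eta_w$. For $q=1$, set $\Omega_1(w)=\Gamma(|w|)$ and $\eta_w=|w|$. These are the $\ell_p$-relaxations of Obozinski and Bach [2]. The norm $\Omega_1$ is OWL, and $\Omega_2$ is SOWL with $c_i=a_i^2$.

A *design* is a matrix $X\in\mathbb R^{n\times d}$ with linearly independent unit-norm columns $x_i$. We study the solutions of
$$\min_w\ \tfrac12\|y-Xw\|_2^2+\lambda\Omega_q(w),\qquad\lambda>0.\tag{2}$$
They depend only on $G=X^\top X$ and $b=X^\top y$. Every positive definite $G$ with unit diagonal and every $b$ can occur: take $X=G^{1/2}$ and $y=G^{-1/2}b$. The *cumulative coherence* is
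$$\mu(X)=\max_i\sum_{j\ne i}|x_i^\top x_j|=\|G-I\|_\infty,$$
where $\|\cdot\|_\infty$ denotes the largest absolute row sum of a matrix.

The *level sets* of $\eta$ are the nonempty sets $\{i:\eta_i\ge t\}$ with $t>0$. The *grouping* of a solution $w$ is the chain of level sets of $\eta_w$. It records the support and its ordered partition into groups of equal $\eta_i$.

## 3 Related Work: OWL, SLOPE, and Lasso Paths

OSCAR [3] and SLOPE [4] are OWL norms. Figueiredo and Nowak [5] showed that OWL ties sufficiently correlated variables at a given $\lambda$, and [1, Theorem 5.1] is the analogue for SOWL. Our question is how the ties change with $\lambda$.

For orthogonal designs, Bach [6] proved that Lovász extensions of cardinality-based submodular functions have agglomerative paths, and observed that this fails for general designs; see also [7]. Exact path algorithms for OSCAR and SLOPE [8, 9] handle general designs at a cost that grows with the number of merges and splits. We know of no earlier coherence threshold for these events.

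For the Lasso, the support is monotone when $G^{-1}$ is diagonally dominant [10, 11]. This holds whenever $\mu(X)\le1/2$. Exponentially long paths were constructed for support vector machines by Gärtner, Jaggi and Maria [12], and for the Lasso by Mairal and Yu [13]. By the preceding fact, such Lasso examples require $\mu(X)>1/2$. Our SOWL examples have arbitrarily small $\mu(X)$, with the dimension and the weights fixed in advance.

We borrow from [13] and from Klee and Minty [14] the idea of multiplying the length of a path by adding a component at a much smaller scale. Doubling oscillations by folding is also standard for neural networks [15]. Lemma 4.A uses the exchange argument of parametric submodular minimization [16].

## 4 Agglomerative Paths - Definition and Properties

**Definition 4.1.** *The path of (2) is agglomerative if every level set at $\lambda$ is also a level set at every $\lambda'\in(0,\lambda)$.*

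A grouping has at most $d$ level sets. Hence an agglomerative path changes its grouping at most $d$ times.

To state the optimality conditions, let $F(k)=a_1^q+\dots+a_k^q$ and
$$\mathcal B=\Big\{s\in\mathbb R^d:\ \sum_{i\in A}|s_i|^q\le F(|A|)\ \text{ for all }A\subseteq\{1,\dots,d\}\Big\}.$$
We use the dual representation from [2]:
$$\Omega_q(w)=\max_{s\in\mathcal B}s^\top w.\tag{3}$$
A set $A$ is *tight* for $s\in\mathcal B$ if its constraint is an equality. A pair $(\eta,s)\in\mathbb R_+^d\times\mathcal B$ is *compatible* if every level set of $\eta$ is tight for $s$. Let $\varphi(x)=\operatorname{sign}(x)|x|^{q-1}$, with $\varphi(0)=0$.

**Proposition 4.2.**

1. *If $A$ is tight for $s$ and $|A|=k$, then $|s_i|\ge a_k$ for $i\in A$, and $|s_j|\le a_{k+1}$ for $j\notin A$.*
2. *The vector $\eta_w$ is unique. Moreover, $w$ solves (2) and $\eta=\eta_w$ if and only if some $s$ compatible with $\eta$ satisfies*
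$$w_i=\eta_i\varphi(s_i)\ \text{ for all } i,\qquad Gw+\lambda s=b.\tag{4}$$
3. *The triple $(w,\eta,s)$ is continuous in $(G,b,\lambda)$.*

The next two theorems describe the designs whose paths are always agglomerative.

**Theorem 4.3.** *If $\mu(X)\le\mu_q/(1+3\nu)$, then the path is agglomerative for every $y$.*

**Theorem 4.4.** *Assume $(2-q)\nu\le1/10$. If $\mu(X)>20\kappa\mu_q$, then for some $y$ a group of nonzero coefficients splits as $\lambda$ increases. In particular, the SOWL path is agglomerative for every $y$ if and only if $X^\top X=I$.*

Thus, when $\kappa$ is bounded and $\nu$ is small, the coherence condition is necessary up to a constant for each individual design. The following bound remains valid after agglomeration fails.

**Proposition 4.5.** *If $\mu(X)\le\delta/(2a_1+\delta)$, then every path visits at most $2^d$ groupings.*

### 4.1 Proof of Proposition 4.2

*Proof.* 1. Compare the equality for $A$ with the constraints for $A\setminus\{i\}$ and $A\cup\{j\}$.

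2. For $s\in\mathcal B$ and $\eta\ge0$,
$$\sum_i\eta_i|s_i|^q=\int_0^\infty\sum_{i:\eta_i\ge t}|s_i|^q\,dt\le\int_0^\infty F(|\{i:\eta_i\ge t\}|)\,dt=\Gamma(\eta),$$
with equality exactly for compatible pairs. For $q>1$, Young's inequality gives
$$s_iw_i\le\frac{|w_i|^p}{p\,\eta_i^{p-1}}+\frac{\eta_i|s_i|^q}{q},$$
with equality exactly when $w_i=\eta_i\varphi(s_i)$. By (3), all these inequalities are equalities if and only if $s\in\partial\Omega_q(w)$ and $\eta$ minimizes (1). For $q=1$, use $s^\top w\le\sum_i|w_i||s_i|\le\Gamma(|w|)$ in the same way. The second equation in (4) is stationarity for (2).

By part 1, $\eta_i>0$ forces $|s_i|\ge a_d$. Hence
$$\eta_i=|w_i|\big/\max(|s_i|,a_d)^{q-1}.\tag{5}$$
Fixing one subgradient $s$ shows that $\eta_w$ is unique.

3. The solution $w$ is continuous by strong convexity. Then $s$ is continuous by (4), and $\eta$ by (5). □

### 4.2 Proof of Theorem 4.3

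*Proof.* Write $\mu=\mu(X)$, $r=\lambda s$ and $z=w+r$. Whenever $\mu<1$, equation (4) and the Neumann series give
$$z=G^{-1}b-(G^{-1}-I)r,\qquad\|G^{-1}-I\|_\infty\le\frac{\mu}{1-\mu}.\tag{6}$$
We compare the solutions at two parameters $\lambda$ and $\lambda'$, marking the second with primes. Put $\zeta=\|z-z'\|_\infty$.

**Lemma 4.A.** *Let $t>0$ and $t'\ge0$. Suppose that $U=\{i:\eta_i\ge t\}$ is not contained in $U'=\{i:\eta_i'>t'\}$. Then*
$$t-t'\le\sigma^{1-q}\zeta+\sigma^{2-q}(\lambda'-\lambda)$$
*holds for some $\sigma\in[a_{|U|},a_1]$, and also for some $\sigma\in[a_d,a_{|U'|+1}]$.*

*Proof.* The set $U$ is tight for $s$, the set $U'$ is tight for $s'$, and $F$ is concave. Therefore
$$\sum_{i\in U\setminus U'}|s_i|^q\ge F(|U|)-F(|U\cap U'|)\ge F(|U\cup U'|)-F(|U'|)\ge\sum_{i\in U\setminus U'}|s_i'|^q.$$
So some $i\in U\setminus U'$ has $|s_i'|\le|s_i|$. For every positive $\sigma\in[|s_i'|,|s_i|]$,
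$$|z_i|\ge t\sigma^{q-1}+\lambda\sigma,\qquad|z_i'|\le t'\sigma^{q-1}+\lambda'\sigma.$$
Subtracting gives the inequality. By Proposition 4.2(1), the choices $\sigma=|s_i|$ and $\sigma=\max(|s_i'|,a_d)$ are both allowed and lie in the respective ranges. □

From now on, let $h=\lambda-\lambda'>0$ and $\gamma=\dfrac{(2-q)\delta}{2(1+\nu)}$. Note that $\gamma<a_d$.

**Lemma 4.B.** *Under the hypothesis of Theorem 4.3, $\zeta\le\gamma h$.*

*Proof.* Fix $j$. If $\eta_j>\eta_j'$, apply Lemma 4.A with $t=\eta_j$ and $t'=\eta_j'$. If $\eta_j<\eta_j'$, exchange the two solutions. In all cases,
$$|\eta_j-\eta_j'|\le a_d^{1-q}\zeta+a_1^{2-q}h.$$
Hence $D=z_j-z_j'-(\eta_j-\eta_j')\varphi(s_j')$ satisfies $|D|\le(1+\kappa)\zeta+a_1h$. Also,
$$D-hs_j'=\eta_j\big(\varphi(s_j)-\varphi(s_j')\big)+\lambda(s_j-s_j').$$
Since $\varphi$ is nondecreasing, $\lambda(s_j-s_j')=\theta(D-hs_j')$ for some $\theta\in[0,1]$. It follows that
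$$r_j-r_j'=\theta D+(1-\theta)hs_j',$$
and so $\|r-r'\|_\infty\le(1+\kappa)\zeta+a_1h$. Combining this with (6) gives
$$\big(1-(2+\kappa)\mu\big)\zeta\le\mu a_1h.$$
By hypothesis, $\mu a_1\le\gamma\frac{1+\nu}{1+3\nu}$ and $(2+\kappa)\mu\le3\kappa\mu\le\frac{3\nu}{2(1+3\nu)}$. The coefficient of $\zeta$ is therefore at least $\frac{1+\nu}{1+3\nu}$, which gives $\zeta\le\gamma h$. □

**Proof of Theorem 4.3 continued.** Set $g_k=\eta_{(k)}-\eta_{(k+1)}$, with $\eta_{(d+1)}=0$. We claim that $g_k\le g_k'$, and may assume $g_k>0$.

Apply Lemma 4.A with $t=\eta_{(k)}$ and $t'=\eta'_{(k)}$. Here $|U|=k>|U'|$. So for some $\sigma\ge a_k$,
$$\eta_{(k)}-\eta_{(k)}'\le h(\gamma\sigma^{1-q}-\sigma^{2-q})<0.\tag{7}$$
If $\eta_{(k+1)}'=0$, this already proves the claim. Otherwise, exchange the two solutions and use the thresholds $\eta_{(k+1)}'$ and $\eta_{(k+1)}$. The two sets now have sizes at least $k+1$ and exactly $k$. So for some $\tau\in[a_d,a_{k+1}]$,
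$$\eta_{(k+1)}'-\eta_{(k+1)}\le h(\gamma\tau^{1-q}+\tau^{2-q}).\tag{8}$$
Adding (7) and (8), and using $\sigma^{1-q}\le\tau^{1-q}$, we get
$$g_k-g_k'\le h\tau^{1-q}\Big[2\gamma-\tau\big((\sigma/\tau)^{2-q}-1\big)\Big].$$
Since $\sigma\ge\tau+\delta$,
$$\tau\big((\sigma/\tau)^{2-q}-1\big)\ge(2-q)\,\tau\log(1+\delta/\tau)\ge\frac{(2-q)\delta}{1+\delta/\tau}\ge2\gamma.$$
This proves the claim.

A level set of size $k$ exists exactly when $g_k>0$. If this holds at $\lambda$, it holds throughout $(0,\lambda]$. By continuity, the indices of the $k$ largest entries of $\eta$ are the same throughout this interval. □

### 4.3 Proof of Theorem 4.4

*Proof.* Suppose that no group of nonzero coefficients splits, for any $y$. Let $H=G^{-1}$, $M=\max_lH_{ll}$ and $\varrho=(2-q)\nu$. Choose $k$ with $a_k-a_{k+1}=\delta$, and fix $i\ne j$.

Let $s$ be any signed permutation of $a$ with $|s_i|=a_k$ and $|s_j|=a_{k+1}$. Put $u_l=(Hs)_l/\varphi(s_l)$. We first show that $u_i\ge u_j$.

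Choose $\eta>0$ ordered like $|s|$, with $\eta_i=\eta_j$ as its only tie. Choose $b$ so that (4) holds at $\lambda=1$. Then $\eta-(\lambda-1)u$ satisfies (4) at $\lambda$ with the same $s$. If $u_i<u_j$, then for $\lambda$ slightly above $1$ this vector is positive and strictly ordered like $|s|$. It is therefore compatible with $s$, and the group $\{i,j\}$ has split. This is a contradiction.

Now take $s_j>0$ and $H_{jl}s_l\ge0$ for all $l\ne i,j$. Averaging $u_i\ge u_j$ over the two signs of $s_i$ gives
$$H_{ii}a_k^{2-q}\ge H_{jj}a_{k+1}^{2-q}+a_{k+1}^{1-q}\,a_d\sum_{l\ne i,j}|H_{jl}|.$$
The weighted AM–GM inequality gives $a_k^{2-q}a_{k+1}^{q-1}\le a_{k+1}+\varrho a_d$. Hence
$$a_d\sum_{l\ne i,j}|H_{jl}|\le a_{k+1}(H_{ii}-H_{jj})+\varrho a_dM.\tag{9}$$
This holds for all $i\ne j$, and its left side is nonnegative. So $a_{k+1}|H_{ii}-H_{jj}|\le\varrho a_dM$. Consequently every diagonal entry is at least $(1-\varrho)M$, and the sum in (9) is at most $2\varrho M$.

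Using two different indices $i$, we obtain $\sum_{l\ne j}|H_{jl}|\le4\varrho M$. Thus $\|H/M-I\|_\infty\le5\varrho\le1/2$, which implies $\|MG-I\|_\infty\le10\varrho$. Since $M\ge1/G_{11}=1$, we conclude that $\mu(X)\le10\varrho=20\kappa\mu_q$.

For $q=2$, this forces $G=I$. The converse is Theorem 4.3. □

### 4.4 Proof of Proposition 4.5

*Proof.* Let $\bar w=G^{-1}b$. By (6), $\|z-\bar w\|_\infty\le\lambda\delta/2$. Let $A$ be a level set, $i\in A$ and $j\notin A$. Proposition 4.2(1) and $\eta_i>\eta_j$ give $|z_i|-|z_j|>\lambda\delta$. Hence $|\bar w_i|>|\bar w_j|$. So each level set on the path is determined by its size, and each grouping by a subset of $\{1,\dots,d\}$. □

## 5 Regularization Above the Threshold

Our main construction makes many pairs of variables merge and separate independently of each other.

**Theorem 5.1.** *Let the integer $m$ and the number $\bar\mu$ satisfy one of the following conditions.*

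1. *$q=2$, $m=\lfloor(d-1)/2\rfloor$ and $\bar\mu>0$.*
2. *$q\in[1,2]$, $1\le m<d/4$ and $\bar\mu>\dfrac{(2-q)\delta_m}{2a_{2m}}$, where $\delta_m=\max_{d-2m<k<d}(a_k-a_{k+1})$.*

*Then there are a design with $\mu(X)<\bar\mu$, a response $y$, and $m$ disjoint pairs of variables with the following property. For every subfamily of these pairs, there is a $\lambda$ at which all coefficients are positive and the groups with more than one element are exactly that subfamily. In particular, the path visits at least $2^m$ groupings.*

For $q>1$, curvature lets us concentrate all the changes on a single pair.

**Theorem 5.2.** *Let $q\in(1,2]$, $d\ge6$ and $\bar\mu>(a_1/a_4)\mu_q$. There are a design with $\mu(X)<\bar\mu$, a response $y$, and an interval of $\lambda$ on which all coefficients are positive and only two groupings occur. These differ by the merging of one pair, and the path alternates between them at least $2^{\lfloor d/2\rfloor-3}$ times.*

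The condition $q>1$ is necessary. For OWL with a fixed grouping and positive coefficients, Proposition 4.2 defines a convex set of triples $(w/\lambda,s,1/\lambda)$. The corresponding values of $\lambda$ thus form an interval, whatever the design.

**Corollary 5.3.** *Fix $q\in[1,2)$ and $\varepsilon\in(0,1)$. Consider either*

*(a) OSCAR weights, in arithmetic progression with a fixed ratio $\kappa=a_1/a_d>1$; or*

*(b) Benjamini–Hochberg weights $a_i=\Phi^{-1}(1-i\alpha/(2d))$, with $\Phi$ the standard normal distribution function and $\alpha\in(0,1)$ fixed.*

*For all sufficiently large $d$, the following hold.*

1. *If $\mu(X)\le(1-\varepsilon)\mu_q$, every path changes its grouping at most $d$ times.*
2. *Some path with $\mu(X)<(1+\varepsilon)\mu_q$ visits at least $2^{\lfloor\varepsilon d/5\rfloor}$ groupings in case (a), and at least $2^{\lfloor d^{\varepsilon/2}\rfloor}$ in case (b).*
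3. *If $q>1$, some path with $\mu(X)<(1+\varepsilon)\mu_q$ changes its grouping at least $2^{\lfloor d/2\rfloor-3}$ times.*

### 5.1 Proof of Theorem 5.1

*Proof.* We first build a path along which many pairs stay exactly on the border between merging and separating. We then disturb these pairs one at a time. The setup also serves for Theorem 5.2.

**The initial path.** Partition $\{1,\dots,d\}$ into *cells*, each a singleton or a pair $\{k,k+1\}$. Declare each pair to be a *switch* or a *fold*, and declare one singleton $o$ to be the *clock*. If $q<2$, give each switch two further singletons $i,i'$ of its own, called its *anchors*. A *unit* is a pair together with its anchors, if it has any.

For a switch with anchors, define
$$\beta=\frac{a_k^{2-q}-a_{k+1}^{2-q}}{a_i\,a_k^{1-q}+a_{i'}\,a_{k+1}^{1-q}}.$$
For every other pair, set $\beta=0$. The numerator equals $(2-q)\int_{a_{k+1}}^{a_k}x^{1-q}dx$. The trapezoid bound for this convex integrand gives
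$$0\le\beta\le\frac{(2-q)(a_k-a_{k+1})}{2\min(a_i,a_{i'})}.\tag{10}$$
The cells will be chosen so that every $\beta$ is less than $\min(\bar\mu,1)$.

Let $G^0$ be the identity matrix, except that
$$G^0_{ki}=G^0_{ik}=\beta,\qquad G^0_{k+1,i'}=G^0_{i',k+1}=-\beta$$
for each switch with anchors. Then $\|G^0-I\|_\infty=\max\beta$.

On a fold, set $s_k^0=s_{k+1}^0=\big((a_k^q+a_{k+1}^q)/2\big)^{1/q}$. Elsewhere, set $s_l^0=a_l$. Then $s^0\in\mathcal B$, and every initial union of cells is tight for $s^0$.

Choose $b^0$ so that, for
$$w^0(\lambda)=(G^0)^{-1}(b^0-\lambda s^0),\qquad\eta_l^0(\lambda)=w_l^0(\lambda)/\varphi(s_l^0),$$
the vector $\eta^0(1)$ is positive, constant on cells, and strictly decreasing from cell to cell.

On every pair, the two entries of $\eta^0(\lambda)$ have the same slope. On a fold this follows from symmetry. For $q=2$, all slopes are $-1$. On a switch with anchors, the slopes are
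$$-\frac{(a_k-\beta a_i)\,a_k^{1-q}}{1-\beta^2}\qquad\text{and}\qquad-\frac{(a_{k+1}+\beta a_{i'})\,a_{k+1}^{1-q}}{1-\beta^2},$$
which agree by the choice of $\beta$. Fix a compact interval $J\subset(0,\infty)$, with $1$ in its interior, on which $\eta^0(\lambda)$ remains positive and strictly decreasing across cells. By Proposition 4.2, $(w^0,\eta^0,s^0)$ is the solution on $J$.

**Admissible data.** We call $(G,b)$ *admissible* if $G$ is symmetric with unit diagonal, $\|G-I\|_\infty<\min(\bar\mu,1)$, and throughout $J$ the solution satisfies:

- $s>0$ and $\eta>0$;
- the entries of $\eta$ on each cell exceed those on the next cell;
- $s_k>s_{k+1}$ on each switch, and $\max(s_k,s_{k+1})<a_k$ on each fold.

The data $(G^0,b^0)$ are admissible. For admissible data, the initial unions of cells are level sets and hence tight. So $s_l=a_l$ on singletons, while on pairs
$$s_k^q+s_{k+1}^q=a_k^q+a_{k+1}^q,\qquad s_k,\,s_{k+1}\le a_k.\tag{11}$$
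If $\eta_k\ne\eta_{k+1}$, tightness forces the member with the larger $\eta$ to have $s$-value $a_k$. Therefore a fold is always one group, and a switch always has $\eta_k\ge\eta_{k+1}$.

We call a switch *open* if $\eta_k>\eta_{k+1}$, and *closed* if $s_k<a_k$. A closed switch is one group. Both conditions are strict inequalities. By Proposition 4.2(3), if one of them holds on a compact interval, it continues to hold there after a sufficiently small change of the data. The same is true of admissibility, for symmetric changes that preserve the diagonal.

Initially all units are *idle*. The rows of $G$ and the entries of $b$ belonging to idle units will always equal those of $G^0$ and $b^0$. A *signal* is a function on $J$ of the form
$$\psi(\lambda)=v_0-v^\top w(\lambda),$$
where $v$ vanishes on all idle units. Signals are continuous and form a vector space containing the constants. For every index $l$ outside the idle units, $\lambda s_l=b_l-(Gw)_l$ is a signal. Taking $l=o$ shows that $\lambda$ is a signal.

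**Lemma 5.A.** *Let the data be admissible, let $\psi=v_0-v^\top w$ be a signal, and let $P=\{k,k+1\}$ be the pair of an idle unit. Let $f$ be supported on $P$, with $f_k=-(s_k^0)^{1-q}$ and $f_{k+1}=(s_{k+1}^0)^{1-q}$. Connect the unit to $\psi$ by the replacement*
$$G\leftarrow G+t(fv^\top+vf^\top),\qquad b\leftarrow b+tv_0f,$$
*after which it is no longer idle. For small $t>0$, the new data are admissible. With $\psi$ evaluated on the new path, on $J$ we have*
$$(1-\beta^2)\big(w_P-w_P^0(\lambda)\big)+\lambda(s_P-s_P^0)=t\psi f_P.\tag{12}$$

*Proof.* The vectors $f$ and $v$ have disjoint supports, so the diagonal is unchanged. Both vanish on the other idle units, so those rows are unchanged too. The new path converges uniformly on $J$ to the old one as $t\to0$, which gives admissibility.

On the rows of the connected unit, subtract the equations (4) of the initial path from the new ones. This gives
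$$G^0(w-w^0)+\lambda(s-s^0)=t\psi f$$
on those rows. If there are no anchors, this is (12). Otherwise $s=s^0$ on the anchors, so their rows read $w_i-w_i^0=-\beta(w_k-w_k^0)$ and $w_{i'}-w_{i'}^0=\beta(w_{k+1}-w_{k+1}^0)$. Substituting into rows $k$ and $k+1$ gives (12). □

**Lemma 5.B.** *When a switch has just been connected to $\psi$, it is closed where $\psi>0$ and open where $\psi<0$. The signal $\xi=\lambda f^\top(s-s^0)$ is positive where $\psi>0$ and zero elsewhere.*

*Proof.* We have $f^\top w^0(\lambda)=\eta_{k+1}^0(\lambda)-\eta_k^0(\lambda)=0$. So (12) yields
$$t\|f\|_2^2\,\psi=(1-\beta^2)f^\top w+\xi.$$
If the switch is closed, then $s_k<a_k$, and $s_{k+1}>a_{k+1}$ by (11). Hence $\xi>0$ and
$$f^\top w=\eta_k\big[(s_{k+1}/a_{k+1})^{q-1}-(s_k/a_k)^{q-1}\big]\ge0,$$
so $\psi>0$. If it is not closed, then $s_P=s_P^0$, so $\xi=0$ and $f^\top w=\eta_{k+1}-\eta_k$. In this case $\psi<0$ if the switch is open, and $\psi=0$ otherwise. □

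**Proof of Theorem 5.1 continued.** We use $m$ switches and no folds.

- In case 1, the switches cover the first $2m$ indices and the clock is $d$. Every $\beta$ is zero.
- In case 2, the switches cover the last $2m$ indices, the anchors (if needed) are $1,\dots,2m$, and the clock is $2m+1$. By (10), $\beta\le(2-q)\delta_m/(2a_{2m})<\min(\bar\mu,1)$.

We prove the following statement by induction on $j=0,\dots,m$.

> There are admissible data in which exactly the first $j$ switches have been connected, and a signal $\psi$, with this property. For each $\pi\in\{\text{open},\text{closed}\}^j$, there is a compact interval $J_\pi\subseteq J$ on which these switches are in the states $\pi$ and $\psi$ takes both positive and negative values.

For $j=0$, take $\psi=\lambda-1$ and the interval $J$.

For the inductive step, connect switch $j+1$ to $\psi$. Take $t$ small enough that, on every $J_\pi$, the earlier switches keep their states and $\psi$ still takes both signs. Choose $\lambda_\pi^+,\lambda_\pi^-\in J_\pi$ with $\psi(\lambda_\pi^+)>0>\psi(\lambda_\pi^-)$. With $\xi$ from Lemma 5.B, define the signal
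$$\tilde\psi=\xi-\theta\psi-\theta'.$$
Choose $\theta>0$ so small that $\xi-\theta\psi>0$ at every $\lambda_\pi^+$. At every $\lambda_\pi^-$, this quantity equals $\theta|\psi|>0$. Then choose $\theta'>0$ so small that $\tilde\psi>0$ at all these finitely many points. At every zero of $\psi$, we have $\tilde\psi=-\theta'<0$.

Move from $\lambda_\pi^+$ towards $\lambda_\pi^-$, and stop just before the first zero of $\psi$, at a point where $\tilde\psi$ is already negative. On the resulting compact interval, the new switch is closed and $\tilde\psi$ takes both signs. Starting from $\lambda_\pi^-$ gives such an interval on which it is open. This completes the induction, with $\tilde\psi$ as the new signal.

For $j=m$, the groups with more than one element on $J_\pi$ are exactly the switches that are closed in $\pi$. □

### 5.2 Proof of Theorem 5.2

*Proof.* We keep the setup of Section 5.1. The next lemma shows that a fold detects the zeros of a signal while remaining a single group.

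**Lemma 5.C.** *Let $q>1$, and suppose that a fold $\{k,k+1\}$ has just been connected to $\psi$. Then the signal $\xi=\lambda(2s_k^0-s_k-s_{k+1})$ is nonnegative, and it vanishes exactly where $\psi$ does.*

*Proof.* By (11), $s_k^q+s_{k+1}^q=2(s_k^0)^q$. Strict convexity of $x^q$ gives $\xi\ge0$, with equality exactly when $s_k=s_{k+1}$. Subtracting the two rows of (12), and using $\eta_k=\eta_{k+1}$, gives
$$\eta_k\big(s_{k+1}^{q-1}-s_k^{q-1}\big)+\lambda(s_{k+1}-s_k)=2t(s_k^0)^{1-q}\psi.$$
So $s_k=s_{k+1}$ exactly when $\psi=0$. □

**Proof of Theorem 5.2 continued.** Take a single switch $\{k,k+1\}$ with $a_k-a_{k+1}=\delta$. Make the three smallest remaining indices singletons. The first two serve as anchors if $q<2$, and the third is the clock. The anchors lie in $\{1,\dots,4\}$, and $a_4>\delta$. So (10) gives
$$\beta\le\frac{(2-q)\delta}{2a_4}=\frac{a_1}{a_4}\mu_q<\min(\bar\mu,1).$$
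The other $d-5$ indices form at most two runs of consecutive integers. They therefore contain $L=\lfloor d/2\rfloor-3$ disjoint consecutive pairs, which we make folds. Any leftover index is a singleton.

Say that a signal *alternates $N$ times* if it has strictly alternating signs at $N+1$ increasing points of $J$. The signal $\lambda-1$ alternates once.

Suppose that $\psi$ alternates $N$ times. Connect an idle fold to it, with $t$ small enough to preserve these signs. Then $\psi$ has a zero between each two consecutive points. By Lemma 5.C, for small $\theta>0$ the signal $\xi-\theta$ is positive at the $N+1$ points and negative at these $N$ zeros. So it alternates $2N$ times.

After all the folds have been used, we have a signal that alternates $2^L$ times. Connect the switch to it, again with $t$ small. By Lemma 5.B, the switch is alternately open and closed at $2^L+1$ points. By admissibility, the rest of the grouping is constant on $J$. □

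### 5.3 Proof of Corollary 5.3

*Proof.* In case (a), $\nu=(\kappa-1)/(d-1)\to0$ and $a_1/a_4\to1$. For $m=\lfloor\varepsilon d/5\rfloor$, we have $\delta_m=\delta$ and
$$a_{2m}/a_1\ge1-2m/d\ge1-2\varepsilon/5>(1+\varepsilon)^{-1}.$$

In case (b), the function $u\mapsto\Phi^{-1}(1-u)$ is convex on $(0,1/2)$, and its derivative is continuous and nonzero at $\alpha/2$. So the last gap is the smallest, $\nu=O(1/d)$, and $\delta_m/\delta\to1$ whenever $m=o(d)$. Moreover, $\Phi^{-1}(1-u)\sim\sqrt{2\log(1/u)}$ as $u\to0$. Hence $a_1/a_4\to1$, and for $m=\lfloor d^{\varepsilon/2}\rfloor$,
$$a_1/a_{2m}\to(1-\varepsilon/2)^{-1/2}<1+\varepsilon.$$

In both cases, the three statements now follow from Theorems 4.3, 5.1 and 5.2 respectively. □

## 6 Discussion

The orthogonality in [1, Theorem 4.5] cannot be relaxed for full-rank designs with unit-norm columns. For every sufficiently small positive coherence bound, the largest number of groupings on a SOWL path lies between $2^{\lfloor(d-1)/2\rfloor}$ and $2^d$. On the same designs, OWL with the same weights has at most $d+1$ groupings.

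We do not determine the exact base of this exponential. For SLOPE with Benjamini–Hochberg weights, our lower bound just above the threshold is superpolynomial but not exponential in $d$.

The lower bounds are worst-case statements. The examples survive small perturbations, since they are certified by strict inequalities, but we give no bound on the size of those perturbations or on the lengths of the intervals of $\lambda$. They do not rule out short paths for typical data, as established for the Lasso by smoothed analysis [17].
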